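# Error Rates of Bayesian, Approximate Bayesian and Plug-In Classification with Left–Right Word Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Three decision rules for isolated word recognition with finite-alphabet left–right hidden Markov models are analyzed. A word is a string of distinct memoryless sounds with roughly geometric durations of order $n$, and any two words share a sound. The error probabilities are shown to be powers of $n$, up to logarithmic factors. Suppose that two words have $\Delta$ and $\delta\le\Delta$ sounds outside a longest common subsequence, and that each model has one state per sound. The optimal error probability for known statistics is then $n^{-\Delta}$. The approximate Bayesian rule of Merhav and Ephraim attains this rate from a single training utterance per word. The maximum likelihood plug-in rule with $c$ training utterances attains only $n^{-\min(\delta,c)}$. If the word lengths differ, by less than an explicit bound, the exact Bayesian rule with standard priors is polynomially worse than its own approximation. The cost of superfluous states to the exact and approximate Bayesian rules is also determined.**

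## I. Introduction

Merhav and Ephraim [1] proposed an approximate Bayesian (AB) rule for classifying sources that are known only through training data. They proved that its conditional error probability is within a subexponential factor of that of Nádas's Bayesian rule [2]. This is informative when the error decays exponentially, and their argument for such decay covers hidden Markov models (HMM's) whose states all communicate. Their best recognition results, however, came from left–right HMM's, on a vocabulary whose words share a vowel.

In a left–right model the states that distinguish two words are visited once, and may be left almost immediately. The error probability therefore cannot be expected to decay exponentially. We ask how fast it does decay, and whether the choice of decision rule affects the rate.

Let $U$ be an alphabet of $K\ge2$ letters. A left–right model with $S$ states has a parameter set $\lambda=(q_k,\theta_k)_{k=1}^S$. It starts in state 1. In state $k$ it emits a letter from the probability mass function (pmf) $\theta_k$ and then moves on with probability $q_k$. We let the utterance end when state $S$ is left, whereas in [1] that state is absorbing.

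Let $Z$ be a collection of $J$ utterances. A path $s$ for $Z$ specifies the time $t_{jk}\ge1$ that utterance $j$ spends in state $k$. With $N_k=\sum_jt_{jk}$,

$$p(Z,s|\lambda)=p(Z|s,\theta)\prod_{k=1}^Sq_k^J(1-q_k)^{N_k-J},\qquad p(Z|\lambda)=\sum_sp(Z,s|\lambda),\tag{1.1}$$

where $p(Z|s,\theta)$ is the product of the output probabilities along $s$.

There are $M$ equally likely words. For word $i$ we have a model with $S_i$ states and a set $y_i$ of $c\ge1$ training utterances. Given a test utterance $x$, each rule selects a word of largest score $\mu_i$.

1) The *plug-in* (PI) rule uses $\mu_i=p(x|\hat\lambda_i)$, where $\hat\lambda_i$ maximizes $p(y_i|\lambda)$.

2) The *AB* rule uses

$$\mu_i=\frac{V_i(x,y_i)}{V_i(y_i)},\qquad V_i(Z)=\max_\lambda p(Z|\lambda),\tag{1.2}$$

where the maximum is over all models with $S_i$ states.

3) The *Bayesian* rule uses the same ratio with $V_i(Z)=\int p(Z|\lambda)p(\lambda)\,d\lambda$. We take $p(\lambda)$ to lie between two positive multiples of $\prod_kq_k^{\alpha-1}$, with $\alpha\ge0$. The uniform prior has $\alpha=1$, and the improper scale-free prior has $\alpha=0$.

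The PI and AB rules also have *Viterbi versions*, in which the sum in (1.1) is replaced by a maximum. This is the criterion of the segmental $K$-means algorithm [3] used in [1]. Our results cover both versions, with all maxima global.

The theory of classification from training data has concentrated on stationary sources and exponential rates. Generalized likelihood ratio tests were studied by Ziv [4] and Gutman [5], the Bayesian criterion by Merhav and Ziv [6], and universal attainability of known-source exponents by Feder and Merhav [7]. Refinements and sequential versions appear in [8]–[10]. Bayesian predictive rules for speech were developed further in [11]. Polynomial error rates are known for recovering the states of a slowly switching HMM [12], [13]. Our utterances are outputs of a noisy duplication channel, whose information rates are studied in [14].

The role of common subsequences comes from deletion codes [15], and our result for known statistics is what that analogy suggests. The results for the three trained rules are, to our knowledge, new. Their proof uses a local form of Shtarkov's sum of maximized likelihoods [16].

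Section II gives the main theorem and its proof. Section III interprets it and adds a converse for unknown word lengths. The proof of one lemma and the analysis of the PI rule are in the Appendix.

## II. Error Rates of the Decision Rules

We let $n\to\infty$, keeping the vocabulary, the model sizes and $c$ fixed. The assumptions are as follows.

A1) $\Phi$ is a finite set of strictly positive pmf's on $U$, called *sounds*. Word $i$ is a string of $m_i$ sounds, none of them repeated. The $M$ strings are different.

A2) Any two words have a sound in common.

A3) An utterance consists of one segment for each sound of the word, in order. The segment of sound $\varphi$ has a random duration $T$ and i.i.d. letters with pmf $\varphi$. All segments of all utterances are independent. The law of $T$ may depend on the word and the sound, and for some constants $C$ and $t_0$,

$$\Pr\{T=t\}\le\frac Cn\,e^{-t/(Cn)}\quad(t\ge1),\qquad \Pr\{T=t\}\ge\frac1{Cn}\quad(t_0\le t\le n).$$

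A4) $S_i\ge m_i$, and every utterance of word $i$ has at least $S_i$ letters.

The durations of a left–right HMM with exit probabilities of order $1/n$ satisfy A3. The second part of A4 only ensures that the training data have positive likelihood. It is automatic when $S_i=m_i$.

Let $\ell_{ij}$ be the length of a longest common subsequence of words $i$ and $j$, and put

$$\Delta_{ij}=\max(m_i,m_j)-\ell_{ij},\qquad\delta_{ij}=\min(m_i,m_j)-\ell_{ij},\qquad g_{ij}=|m_i-m_j|.$$

Word $i$ has $S_i-m_i$ *spare states*. Let $r_{ij}$ be the number of spare states of the shorter of the two words, or zero if their lengths are equal. Set

$$\beta=0\ \text{ for the AB rule},\qquad\beta=\alpha+\tfrac12(K-1)\ \text{ for the Bayesian rule}.$$

Let $P_e$ be the error probability for the given vocabulary, averaged over training and test data. Ties are broken arbitrarily. We write $f\lesssim f'$ if $f\le(\log n)^{O(1)}f'$, and $f\approx f'$ if this holds in both directions. Implied constants never depend on $n$, on the durations, or on the letters.

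**Theorem 1:** Assume A1–A4.

a) The optimal rule for known statistics has $P_e\approx n^{-\kappa^*}$, where $\kappa^*=\min_{i\ne j}\Delta_{ij}$.

b) Both versions of the AB rule have $P_e\approx n^{-\kappa_{\rm AB}}$, where

$$\kappa_{\rm AB}=\min_{i\ne j}\Big[\Delta_{ij}-\min\Big\{r_{ij},\frac{g_{ij}}{c+1}\Big\}\Big].$$

c) If $g_{ij}<(c+\beta)\ell_{ij}$ for all $i\neq j$, the Bayesian rule has $P_e\approx n^{-\kappa_{\rm B}}$, where

$$\kappa_{\rm B}=\min_{i\ne j}\Big[\Delta_{ij}-\max\Big\{\frac{\beta g_{ij}}{c+\beta},\ \min\Big\{r_{ij},\frac{g_{ij}}{c+\beta+1}\Big\}\Big\}\Big].$$

d) Both versions of the PI rule have $P_e\gtrsim n^{-\kappa_{\rm PI}}$, where $\kappa_{\rm PI}=\min\{c,\min_{i\ne j}\delta_{ij}\}$. If there are no spare states, then $P_e\approx n^{-\kappa_{\rm PI}}$.

Thus $\kappa_{\rm AB}=\kappa^*$ already for $c=1$, provided that there are no spare states or that all words have the same length. For two words of different lengths, without spare states and under the condition in c),

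$$\kappa_{\rm PI}\le\delta<\kappa_{\rm B}=\frac{c\Delta+\beta\delta}{c+\beta}<\Delta=\kappa_{\rm AB}=\kappa^*.\tag{2.1}$$

The proof needs some notation and two lemmas. Let $L=(\log n)^2$. A quantity is *negligible* if it decays faster than every power of $n$.

Consider a collection $Z$ of $J\le c+1$ utterances, possibly of different words. Its *layout* $\sigma$ lists the true durations $T_{j\varphi}$. Let $|\sigma|$ be the product of these durations, and let $P_\sigma$ be the law of $Z$ given $\sigma$. When $\varphi$ does not occur in utterance $j$, we put $T_{j\varphi}=0$ and omit it from $|\sigma|$. Durations above $nL$ have negligible probability, so we consider only layouts without them.

Call $Z$ *regular* if every interval $I$ inside a segment, of sound $\varphi$ say, satisfies $|I|\,D(\hat\theta_I\|\varphi)\le L$. Here $\hat\theta_I$ is the empirical pmf on $I$ and $D$ is relative entropy. A given interval fails with probability at most $(|I|+1)^Ke^{-L}$ [17, ch. 11]. Irregular data therefore have negligible probability, uniformly in $\sigma$.

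A *labeled path* is a path $s$ together with a sound $\psi_k\in\Phi$ for each state. A position is *mislabeled* if its true sound differs from the label of its state. The labeled path *fits* $\sigma$ if at most $C_0L$ positions are mislabeled, where the constant $C_0$ is fixed in the Appendix. Define

$$\omega(s)=\prod_{k}\Big[N_k^{-\beta}\prod_j\frac{t_{jk}}{N_k}\Big].\tag{2.2}$$

Let $\Omega(\sigma)$ be the maximum of $\omega(s)$ over fitting labeled paths, or zero if there are none.

**Lemma 1:** Let $V$ be the function used by the Bayesian rule, or by either version of the AB rule, for a model with $S$ states.

a) $\displaystyle\sum_{Z\text{ regular}}V(Z)\lesssim\Omega(\sigma)/|\sigma|+e^{-L/2}$.

b) Suppose that each utterance has at least $S$ letters and is cut into $S$ consecutive, possibly empty, stretches. Suppose that the $k$th stretches have total length $N_k$ and a common label, and that $O(1)$ positions are mislabeled. Then $V(Z)\gtrsim P_\sigma(Z)\prod_k(N_k+1)^{-J-\beta}$ for regular $Z$.

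c) Suppose that all the utterances are of word $i$ and that $S=S_i$. Put $\pi(\sigma)=\prod_\varphi(\max_jT_{j\varphi})^{-J-\beta}$, the product being over the sounds of that word. Then

$$V(Z)\gtrsim\pi(\sigma)P_\sigma(Z)\ \text{ for regular }Z,\qquad\sum_{Z\text{ regular}}V(Z)\lesssim\pi(\sigma).$$

For a nonempty string $w$ of sounds, let $\nu_w$ be the law of an utterance of $w$ whose durations are independent and uniform on the integers in $[n/2,n]$.

**Lemma 2:** Let $w$ be obtained from word $i$ by deleting $k<m_i$ sounds. For large $n$, the law $p_i$ of an utterance of word $i$ satisfies $p_i\ge\eta n^{-k}\nu_w$, where $\eta>0$ is a constant.

*Proof:* Map a layout of $w$ to a layout of word $i$ by giving each deleted sound the duration $t_0$ and shortening the first sound of $w$ by $kt_0$. This map is one-to-one and preserves the total length. It changes the sound at $O(1)$ positions, so it changes the probability of each letter sequence by a bounded factor. The image has probability at least $(Cn)^{-m_i}$, while the original layout has probability $O(n^{k-m_i})$. ∎

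*Proof of Theorem 1:* Part d) is proved in the Appendix. For the other parts, note that when word $i$ is spoken, an error implies $\mu_j\ge\mu_i$ for some $j\neq i$ and is implied by $\mu_j>\mu_i$. It suffices to treat one ordered pair at a time.

Let word 1 be spoken and let word 2 be the competitor. Fix a longest common subsequence $w$, of length $\ell\ge1$, and put

$$a=m_1-\ell,\qquad b=m_2-\ell,\qquad r=S_2-m_2.$$

In Steps 1–3 we show that

$$\Pr\{\mu_2\ge\mu_1\}\lesssim n^{-\kappa},\qquad\kappa=\max\Big\{a-r,\ \frac{(c+\beta)a+b}{c+\beta+1},\ \frac{\beta a+cb}{c+\beta}\Big\}.\tag{2.3}$$

*Step 1: Reduction to durations.* Let $\sigma_0,\sigma_1,\sigma_2$ be the layouts of $x,y_1,y_2$, and let $\sigma$ be their joint layout. If the data are regular and $\mu_2\ge\mu_1$, Lemma 1c) gives

$$V_2(x,y_2)V_1(y_1)\ge V_1(x,y_1)V_2(y_2)\gtrsim\pi(\sigma_0,\sigma_1)\,\pi(\sigma_2)\,P_\sigma(x,y_1,y_2).$$

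Sum over these data and apply Lemma 1a) and 1c) to the left side. Apart from a negligible term,

$$P_\sigma\{\mu_2\ge\mu_1\}\lesssim\min\{1,R\},\qquad R=\frac{\Omega(\sigma_0,\sigma_2)\,\pi(\sigma_1)}{|\sigma_0||\sigma_2|\,\pi(\sigma_0,\sigma_1)\,\pi(\sigma_2)}.$$

Define $A$ by $n^{-A}=\prod(T/n)$, the product being over all segments of $x,y_1,y_2$. By A3 the layout has probability $O(n^{-A}/|\sigma|)$. Also $\sum_\sigma1/|\sigma|\lesssim1$, since this is a product of harmonic sums.

Let $X_\varphi$ be the duration of $\varphi$ in $x$, and let $Y_{i\varphi}$ be its longest duration in $y_i$. Since $|\sigma_1|\le\prod_\varphi Y_{1\varphi}^c$ and all durations are $\lesssim n$,

$$n^{-A}R\lesssim n^{-B}\triangleq\Omega(\sigma_0,\sigma_2)\prod_{\varphi\text{ in word }2}\Big(\frac{Y_{2\varphi}}n\Big)^cY_{2\varphi}^\beta\prod_{\varphi\text{ in word }1}\max\Big\{1,\frac{X_\varphi}{Y_{1\varphi}}\Big\}^\beta.\tag{2.4}$$

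Put $\epsilon=\log L/\log n$. Then (2.3) follows if $\max(A,B)\ge\kappa-O(\epsilon)$ for every layout with $\Omega(\sigma_0,\sigma_2)>0$.

*Step 2: Decomposition by time scale.* Fix a labeled path attaining $\Omega(\sigma_0,\sigma_2)$. Index the test utterance by $j=0$ and the utterances of $y_2$ by $j=1,\dots,c$. For a level $h\in(0,1)$ define the long states and the long sounds of utterance $j$ by

$$G_j=\{k:t_{jk}>n^h\},\qquad F_j=\{\varphi:T_{j\varphi}>n^h\}.$$

Put $G=\bigcup_{j\ge0}G_j$, $F=\bigcup_{j\ge1}F_j$, and

$$W=\sum_{j=0}^c|G\setminus G_j|,\quad f=|F_0|-\ell,\quad d=m_2-|F_1|,\quad e=\#\{\varphi:X_\varphi>n^h\ge Y_{1\varphi}\}.$$

For $1\le t\lesssim n$ we have $\log_nt=\int_0^1\mathbf 1\{t>n^h\}\,dh+O(\epsilon)$. Moreover, $N_k$ is within a factor $c+1$ of $\max_jt_{jk}$. The definition of $A$, together with (2.2) and (2.4), therefore gives

$$A\ge\int_0^1A_h\,dh-O(\epsilon),\qquad B=\int_0^1B_h\,dh+O(\epsilon),$$

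where

$$A_h=a-f+d+ce,\qquad B_h=W+c(m_2-|F|)+\beta(|G|-|F|)-\beta e.\tag{2.5}$$

Here $a-f$ counts the short segments of $x$, $d$ counts those of the first utterance of $y_2$, and $ce$ is at most the number of short segments of $y_1$.

Let $t^*_{j\varphi}$ be the largest $t_{jk}$ among states labeled $\varphi$, or zero if there are none. Since the path fits,

$$t^*_{j\varphi}\le T_{j\varphi}+C_0L,\qquad T_{j\varphi}\le S_2t^*_{j\varphi}+C_0L.$$

Hence, outside a set of levels of measure $O(\epsilon)$, we have $n^h>C_0L$, and for every $j$ the set of labels on $G_j$ is exactly $F_j$. The integrands in (2.5) are bounded, so the exceptional levels may be ignored.

*Step 3: Counting at one level.* Each state of $G_j$ contains a correctly labeled position of utterance $j$. For $j\ge1$, the distinct labels on $G_0\cap G_j$ thus occur in the same order in both words. There are at most $\ell$ of them. Consequently

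$$|G_0\setminus G_j|\ge f\quad(j\ge1),\qquad|G_1\setminus G_0|\ge b-d.$$

Comparing labels also gives $|G\setminus G_1|\ge|F|-|F_1|$ and $|G|\ge|F|$. It follows that

$$W\ge b-d+cf,\qquad W+c(m_2-|F|)\ge b.\tag{2.6}$$

Furthermore $S_2\ge|G|\ge|G_1|+|G_0\setminus G_1|\ge m_2-d+f$, so

$$f-d\le r,\qquad|G|-|F|\ge\max\{0,f-d\}.\tag{2.7}$$

Substituting (2.6) and (2.7) into (2.5), we obtain

$$\begin{aligned}A_h&\ge a-r,\\(c+\beta)A_h+B_h&\ge(c+\beta)a+b+(c-1)d+[c(c+\beta)-\beta]e\ \ge\ (c+\beta)a+b,\\\beta A_h+cB_h&\ge\beta a+cb+\beta\big[c(|G|-|F|)-(f-d)\big]\ \ge\ \beta a+cb.\end{aligned}$$

The second line uses the first inequality of (2.6), and the third line uses the second. Now integrate over $h$. Since $\max(A,B)$ dominates every weighted average of $A$ and $B$, we obtain (2.3).

When $a\ge b$, the first two terms in (2.3) give the exponent $a-\min\{r,(a-b)/(c+\beta+1)\}$. When $a\le b$, the third gives $b-\beta(b-a)/(c+\beta)$. This proves the upper bounds on $P_e$ in b) and c).

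*Step 4: Known statistics.* By Lemma 2, every rule has

$$MP_e\ge\sum_x\min\{p_1(x),p_2(x)\}\ge\eta n^{-\max(a,b)}.\tag{2.8}$$

The optimal rule is at least as good as the AB rule with $S_i=m_i$. This proves a).

*Step 5: The remaining lower bounds.* Apply Markov's inequality and Lemma 1c) to $V_1(x,y_1)/P_\sigma(x,y_1)$ and to $V_2(y_2)/P_\sigma(y_2)$. For every layout, with conditional probability at least $1/2$, the data are regular and

$$\frac{\mu_2}{\mu_1}\gtrsim\frac{V_2(x,y_2)}{P_\sigma(x,y_2)}\cdot\frac{\pi(\sigma_1)}{\pi(\sigma_0,\sigma_1)\pi(\sigma_2)}.\tag{2.9}$$

We use two families of layouts. In both, every duration not mentioned lies in $[n/2,n]$, and $H$ is a large constant. The logarithmic factors in (2.9) and Lemma 1 do not depend on $H$.

First let $a>b$ and $r\ge1$. Put

$$k=\min(r,a),\qquad\gamma=\min\Big\{r,\frac{a-b}{c+\beta+1}\Big\}\le k,\qquad t=n^{\gamma/k}L^{-H}.$$

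In $x$, let $k$ of the sounds outside $w$ have durations in $[t/2,t]$, and let the other $a-k$ have duration $t_0$. These layouts have total probability $\gtrsim n^{-a+\gamma}$.

Insert the $k$ chosen sounds into word 2 so that they stand, relative to each other and to $w$, as they do in word 1. The resulting string has at most $S_2$ symbols and can serve as a labeling. Lemma 1b) gives $V_2(x,y_2)\gtrsim P_\sigma(x,y_2)(n^{m_2}t^k)^{-c-1-\beta}$. By (2.9),

$$\mu_2/\mu_1\gtrsim n^{a-b}\,t^{-k(c+1+\beta)}\ge L^H.$$

For large $H$ this forces an error. Hence $P_e\gtrsim n^{-(a-\gamma)}$.

Next let $0<b-a<(c+\beta)\ell$, and put $t=n^{1-(b-a)/((c+\beta)\ell)}L^{-H}$. In $x$, let the sounds outside $w$ have duration $t_0$. In every utterance of $y_1$, let the sounds of $w$ have durations in $[t/2,t]$. These layouts have total probability

$$\gtrsim n^{-a}(t/n)^{c\ell}\approx n^{-(\beta a+cb)/(c+\beta)}.$$

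Labeling the states by word 2 gives $V_2(x,y_2)\gtrsim P_\sigma(x,y_2)n^{-(c+1+\beta)m_2}$. By (2.9),

$$\mu_2/\mu_1\gtrsim n^{a-b}(n/t)^{(c+\beta)\ell}\ge L^H,$$

which again forces an error.

The first family and (2.8) give the lower bound in b). The two families and (2.8) give the lower bound in c). ∎

## III. Discussion

Table I illustrates the theorem for two-word vocabularies. Each letter stands for a sound. We take $c=1$, $K=5$ and the uniform prior, so that $\beta=3$. There are no spare states except in the last column, where both models have the size of the longer word.

TABLE I
THE EXPONENT $\kappa$ IN $P_e\approx n^{-\kappa}$

| Words | Known | AB | Bayesian | PI | AB, common size |
|---|---|---|---|---|---|
| be, de | 1 | 1 | 1 | 1 | 1 |
| stre, pkle | 3 | 3 | 3 | 1 | 3 |
| stre, be | 3 | 3 | 3/2 | 1 | 2 |
| ste, e | 2 | 2 | 1/2 | 0 | 1 |

The first row shows a general fact: without spare states, all the rules have the same exponent when the words have equal lengths and $\kappa^*\le c$. This is consistent with the small gap between the AB and PI rules that [1] found for left–right models, using five training utterances of highly confusable words. Those experiments used Gaussian outputs and real speech, so the theorem does not apply to them directly.

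The other rows show that the near-optimality of the PI rule depends on the vocabulary. If one word is a subsequence of another, its error probability is at least a negative power of $\log n$ for every fixed $c$.

The lower bounds indicate where the differences come from. Suppose that a sound lasts about $t\ll n$ in all $c$ training utterances and about $n$ in the test utterance. This has probability of order $(t/n)^c$.

- The AB rule multiplies the score of the true word by about $(t/n)^c$, which matches the probability of the event.
- The Bayesian rule multiplies it by about $(t/n)^{c+\beta}$.
- The PI rule multiplies it by a factor exponentially small in $n/t$.

Only the first penalty is mild enough to preserve the optimal exponent in general.

Inequality (2.1) does not contradict the optimality of the Bayesian rule. That optimality, like the theorem of [1], refers to an average over parameters drawn from independent priors. Our $P_e$ is the error rate for one fixed vocabulary whose words share sounds, an event to which such priors give no weight. The loss is not caused only by the prior on durations, since $\beta>0$ even when $\alpha=0$.

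When all words are given the same number of states, as in [1], we have $r_{ij}\ge g_{ij}$, and part b) becomes

$$\kappa_{\rm AB}=\min_{i\ne j}\frac{c\Delta_{ij}+\delta_{ij}}{c+1}.$$

Adding still more states then costs nothing in the exponent. Some loss is unavoidable when the word lengths are unknown and sufficiently different.

**Proposition 1:** Let $M=2$, $S_1=S_2=S$ and $m_1-m_2>c+1$. Assume A1–A4, with one common duration law supported on $t\ge S$. There is a second such vocabulary for which the following holds. For large $n$, any rule based on $(x,y_1,y_2)$ has $P_e\gtrsim n^{1-\kappa^*}$ on at least one of the two vocabularies, where $\kappa^*$ is the optimal exponent of that vocabulary.

*Proof:* Keep $a$, $b$ and $w$ as above, so that the given vocabulary has $\kappa^*=a$. Some sound of word 1 is absent from word 2. Insert it into word 2 so as to extend $w$ to a common subsequence $w'$. The new vocabulary has $\kappa^*=a-1$.

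Let $Q$ be the law under which $x\sim\nu_{w'}$, $y_1$ has its true law, and $y_2$ consists of $c$ samples from the law $\nu$ of the original word 2, all independently. We compare $Q$ with two laws of the data by Lemma 2.

- If word 1 of the given vocabulary is spoken, the law is at least a constant times $n^{-(a-1)}Q$.
- If word 2 of the new vocabulary is spoken, it is at least a constant times $n^{-(b+c)}Q$, and $b+c\le a-2$.

One of the two decisions has $Q$-probability at least $1/2$, and it is wrong in one of these situations. ∎

## IV. Conclusions

For left–right models under A1–A4, the error rates are polynomial and are governed by common subsequences of the words. The exact and approximate Bayesian rules, which agree on the exponential scale, differ on this finer scale. With one state per sound, the AB rule attains the rate for known statistics from one training utterance, while the Bayesian and PI rules in general do not.

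We have not treated Gaussian outputs, skip transitions, or words in which a sound recurs. The last case needs a different distance, because one short segment can let its two neighbors merge. The best attainable trade-off for unknown word lengths also remains open.

## Appendix

### 1. Proof of Lemma 1

Let $\|\cdot\|$ be the $\ell_1$ norm. The true segments and the stays of a path $s$ cut the data into $O(1)$ intervals $I$, each with one sound $\varphi_I$ and one state $k(I)$. For any $\theta$,

$$\log\frac{p(Z|s,\theta)}{P_\sigma(Z)}=\sum_I|I|\big[D(\hat\theta_I\|\varphi_I)-D(\hat\theta_I\|\theta_{k(I)})\big].\tag{A.1}$$

Pinsker's inequality gives $D(\hat\theta_I\|\theta_k)\ge\frac14\|\varphi_I-\theta_k\|^2-D(\hat\theta_I\|\varphi_I)$. Thus, for regular $Z$,

$$\log\frac{p(Z|s,\theta)}{P_\sigma(Z)}\le O(L)-\frac14\sum_I|I|\,\|\varphi_I-\theta_{k(I)}\|^2.\tag{A.2}$$

Label each state by a sound $\psi_k$ nearest to $\theta_k$. At a mislabeled position, $\|\varphi_I-\theta_{k(I)}\|$ is at least half the minimum distance between sounds.

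Call $(s,\theta)$ *plausible* if $p(Z|s,\theta)\ge e^{-L}P_\sigma(Z)$. The sum in (A.2) is then $O(L)$. We can therefore fix $C_0$ so that, for every plausible pair,

$$\text{the labeled path fits }\sigma,\quad\text{and}\quad N_k\|\theta_k-\psi_k\|^2\le C_0L\ \text{ for all }k.\tag{A.3}$$

Let $V(Z,s)$ be the maximum of $p(Z,s|\lambda)$ for the AB rule, and its prior integral for the Bayesian rule. In all cases

$$\max_sV(Z,s)\le V(Z)\le\sum_sV(Z,s).$$

Let $N_k(u)$ count the letter $u$ in state $k$, and let $\hat\theta_k(u)=N_k(u)/N_k$. The maximum of $q^J(1-q)^{N-J}$ is of order $N^{-J}$, and its integral against $q^{\alpha-1}$ is of order $N^{-J-\alpha}$. Apply Stirling's formula to the Dirichlet integral $\prod_uN_k(u)!/(N_k+K-1)!$. We find that, within constant factors, $V(Z,s)$ equals

$$\chi\cdot p(Z|s,\hat\theta)\prod_kN_k^{-J-\beta}.\tag{A.4}$$

Here $\chi=1$ for the AB rule, and $\chi=\prod_{k,u}[(N_k(u)+1)/N_k]^{1/2}=O(1)$ for the Bayesian rule.

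*Part a).* There are $n^{O(1)}$ paths. Those for which $(s,\hat\theta)$ is not plausible contribute at most $n^{O(1)}e^{-L}$ to the sum over $Z$.

Fix a fitting labeled path. The sum of $p(Z|s,\hat\theta)$, over all $Z$ whose $\hat\theta$ satisfies (A.3), factors over the states. If $N_k=O(L)$, the $k$th factor is at most the number of types, which is $\lesssim1$. Once $N_k/L$ exceeds a large constant, the admissible types have entries bounded away from zero. There are $O((N_kL)^{(K-1)/2})$ of them, and each type class contributes $O(N_k^{-(K-1)/2})$ by Stirling's formula. The factor is again $\lesssim1$.

It remains to bound

$$\sum_{\text{fitting}}\ \prod_kN_k^{-J-\beta}\le\Omega(\sigma)\sum_{\text{fitting}}\ \prod_{j,k}t_{jk}^{-1}.\tag{A.5}$$

There are $O(1)$ labelings. Fix one, and fix $j$ and $\varphi$. The durations $t_{jk}$ with $\psi_k=\varphi$ have a sum within $C_0L$ of $T_{j\varphi}$.

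If $T_{j\varphi}\le2C_0L$, the sum of $\prod t_{jk}^{-1}$ over these durations is $\lesssim1\lesssim1/\max(T_{j\varphi},1)$. Otherwise the largest of them is at least $T_{j\varphi}/(2S)$ and has at most $2C_0L+1$ values once the others are given. The others contribute harmonic sums, so the same bound holds. Multiplying over $j$ and $\varphi$ shows that the last sum in (A.5) is $\lesssim1/|\sigma|$.

*Part b).* Move the cuts by at most $S$ positions to make all stretches nonempty. The resulting path mislabels $O(1)$ positions. By strict positivity of the sounds, $p(Z|s,\hat\theta)$ is at least a constant times $P_\sigma(Z)$. The pair $(s,\hat\theta)$ is therefore plausible. By (A.3), each state has either $N_k=O(L)$ or all entries of $\hat\theta_k$ bounded away from zero. Hence $\chi\gtrsim1$, and (A.4) gives the claim.

*Part c).* The lower bound is part b) applied to the true segmentation, with the spare states empty.

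For the upper bound, take a fitting labeled path and let $Y_\varphi=\max_jT_{j\varphi}$. If $Y_\varphi>2C_0L$, some state $k$ labeled $\varphi$ has $N_k\ge Y_\varphi/(2S)$, and $t_{jk}\le T_{j\varphi}+C_0L\lesssim T_{j\varphi}$ for all $j$. Its factor in (2.2) is $\lesssim Y_\varphi^{-J-\beta}\prod_jT_{j\varphi}$. For the remaining sounds of the word this last expression is $\gtrsim1$, and the remaining states have factors at most 1. Thus $\Omega(\sigma)\lesssim|\sigma|\pi(\sigma)$, and part a) applies. ∎

### 2. Proof of Theorem 1d)

*The trained model.* Let $y$ be a regular training set, and let $\hat\lambda=(q_k,\theta_k)$ be any maximizer, in either version. Label the states by nearest sounds. By Lemma 1c), the best path $s$ satisfies $p(y,s|\hat\lambda)\ge n^{-O(1)}P_\sigma(y)$. It is therefore plausible, and (A.3) holds. By (A.2) the transition factor in (1.1) is at least $e^{-O(L)}$, so

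$$q_k(N_k-c)=O(L).\tag{A.6}$$

A maximizer also satisfies $q_k=c/\bar N_k$. In the Viterbi version, $\bar N_k$ is the value of $N_k$ on the best path. In the other version it is the posterior mean of $N_k$, since otherwise Baum's reestimation [18] would increase the likelihood.

Let $Y_\varphi$ be the longest duration of $\varphi$ in $y$. Implausible paths have negligible posterior mass, and plausible ones have $N_k\le cY_{\psi_k}+C_0L$. Hence

$$q_k\ge\frac{c}{cY_{\psi_k}+C_0L+1}.\tag{A.7}$$

Suppose now that one utterance of $y$ has all durations at least $\tau\ge C_1L$, where $C_1$ is a large constant. For each sound $\varphi$ of the word, choose a state to which $s$ assigns at least $\tau/S$ positions of that utterance's $\varphi$-segment. Call it the *main state* of $\varphi$. It has label $\varphi$, and the main states occur in the order of the word. By (A.3) and (A.6), the main state $k$ of $\varphi$ satisfies

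$$\|\theta_k-\varphi\|^2=O(L/\tau),\qquad q_k=O(L/\tau).$$

In particular, $\theta_k\ge\varphi/2$ and $q_k\le1/2$.

Let $x$ be regular, and consider a path for $x$ that spends one step in each state that is not main. Suppose that each of those states receives a letter of probability at least $1/K$. Let $E$ be the number of mislabeled positions in main states.

By (A.1) and the bound $D(\theta'\|\theta)\le\|\theta'-\theta\|^2/\min_u\theta(u)$, a correctly labeled interval $I$ in a main state lowers the log-likelihood ratio by $O(L+|I|L/\tau)$. Every other position lowers it by $O(1)$. By (A.7) and the upper bound on $q_k$, the transitions lower it by $O(\log n+|x|L/\tau)$. The PI score therefore satisfies

$$\log\frac{\mu}{P_\sigma(x)}\ge-O\big(L+|x|L/\tau+E\big).\tag{A.8}$$

*Upper bound on $P_e$.* Assume that there are no spare states. We show that $\Pr\{\mu_2\ge\mu_1\}\lesssim n^{-\min(a,c)}$, and we may take $a\ge1$.

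Let $\tau_i$ be the maximum, over the utterances of $y_i$, of the shortest duration in the utterance. Let $X$ be the $(\ell+1)$th largest duration in $x$. These variables are independent, and by A3

$$\Pr\{\tau_i\le t\}=O((t/n)^c),\qquad\Pr\{X\le t\}=O((t/n)^a).$$

Outside an event of probability $\lesssim n^{-c}$, the data are regular and $\tau_1,\tau_2\ge C_1L$. All states of both models are then main. Using the true path of $x$, we get (A.8) for $\mu_1$ with $\tau=\tau_1$ and $E=0$.

On any path of $x$ through model 2, the sounds that have a correctly labeled position form a common subsequence. At least $X$ positions are therefore mislabeled. By (A.2),

$$\log[\mu_2/P_\sigma(x)]\le O(L)-\eta X$$

for a constant $\eta>0$. Thus $\mu_2\ge\mu_1$ forces $X\tau_1\lesssim n$. Splitting the range of $\tau_1$ dyadically, we find that this event has probability

$$\lesssim\max_{1\le t\le nL}(t/n)^c\,t^{-a}\lesssim n^{-\min(a,c)}.$$

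*Lower bound on $P_e$.* Spare states are now allowed. Fix a sound $\varphi$ of $w$, and let $t$ be either $L$ or $n/L^2$. Consider the layouts in which

- $\varphi$ has a duration in $[t/2,t]$ in every utterance of $y_1$;
- the sounds of $x$ outside $w$ have durations in $[t_0,n/(tL)]$;
- all other durations lie in $[n/2,n]$.

Their total probability is $\gtrsim(t/n)^c(tL)^{-a}$. This is $\gtrsim n^{-c}$ for the first choice of $t$ and $\gtrsim n^{-a}$ for the second.

Route $x$ through model 2 as follows. The main state of each sound of $w$ takes the segment of that sound. The other segments are attached to neighboring ones. The cuts are then moved by $O(1)$ so that every other state takes one position.

These single positions are determined by $y_2$ and the layout. With conditional probability bounded away from zero, each of them holds a most probable letter of its state and all the data are regular. Then (A.8) gives

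$$\log[\mu_2/P_\sigma(x)]\ge-O\big(L+n/(tL)\big).$$

On any path of $x$ through model 1, some state $k$ takes at least $n/(2S_1)$ positions of the $\varphi$-segment. If $\psi_k\ne\varphi$, the sum in (A.2) is at least a constant times $n$. If $\psi_k=\varphi$, then by (A.7) $q_k$ is at least a constant times $1/t$, and the transition factor is exponentially small in $n/t$. There are $n^{O(1)}$ paths, so for a constant $\eta>0$,

$$\log[\mu_1/P_\sigma(x)]\le O(L)-\eta n/t.$$

Since $n/t\ge L^2$, we have $\mu_2>\mu_1$ for large $n$. Hence $P_e\gtrsim n^{-\min(a,c)}$. The minimum of $a$ over ordered pairs of words is $\min_{i\ne j}\delta_{ij}$, which completes the proof. ∎
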